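# Large-Battery Capacity of a Rechargeable Link Against a Reactive Resource-Replenishing Jammer

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the adversarial channel capacity of a link whose user and jammer both run on large rechargeable batteries. Action sets are finite, the gain matrix is arbitrary, and each side can recharge by idling. The jammer observes the past, may have several batteries, and may be reactive, so that its energy use depends on both actions. The user has one battery, whose level depends only on its own actions. Up to an error that vanishes as the batteries grow with bounded ratios, the capacity is the value of an explicit convex program over differences of concave functions. In general it depends on the ratio of the battery sizes, so average-power constraints do not determine it. The user attains it without observing the jammer, by alternating rests and bursts according to a random walk. For a jammer with one battery, a taut string solves the program. With mutual information in place of the gain, the same formula gives the Shannon capacity under shared secret randomness.**

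## I. Introduction

In this paper, we ask how much a user can deliver against a jammer when both harvest energy and store it in finite batteries. We allow the jammer to be *reactive* [3]: it may listen, and spend energy only when it detects a transmission. The user's actions then affect both batteries. It can save energy while the jammer's battery overflows, and then transmit in a burst that the jammer cannot outlast.

Our starting point is the work of Wang, Sheng, Abernethy and Liu [1], which extends the budgeted games of Abernethy and Warmuth [2] to a replenishing jammer. They treat diagonal loss matrices, a user with no energy constraint, and a jammer whose consumption depends on its own action. They leave open general interference, the gain formulation, and a theory of adversarial channel capacity.

A large battery is usually replaced by an average-power constraint. This is justified without a jammer [4], and with a jammer it suggests the max-min formula of Csiszár and Narayan [5]. Zero-sum games with average constraints are understood when each player controls its own constraints [6]. They are also understood when only one player is constrained [7], through Blackwell's approachability [8]. An on-off jamming game with temporal energy constraints is analyzed in [9]. Recent work [10] studies what an optimizer can obtain against a learner in games with budgets. To our knowledge, no earlier result gives the value of a general game in which both players have finite storage and one of them can drain the other.

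Our contributions are as follows.

- We give the large-battery capacity for every gain matrix and every reactive jammer in the model of Section II. The error bound does not depend on the number of channels or actions (Theorem 1). The same formula gives the Shannon capacity (Theorem 2).
- We show that monitoring the jammer, which is assumed in [1], has vanishing value. The user can draw its whole action sequence before play begins.
- For one jammer battery, we find the battery ratio needed to hold the user to any given rate (Theorem 3). An analysis by periodic time-sharing can underestimate this ratio by an arbitrarily large factor.

Several tools are borrowed. Deriving a price from a battery level is standard [11], and our analysis of the jammer uses the stability argument for follow-the-regularized-leader [12]. The user's random prices adapt the splitting and duality techniques of games with incomplete information [13], [14]. Taut strings are classical in statistics [15] and in offline energy scheduling [16]. In the latter the string runs along the time axis, whereas ours runs along the price of the opponent's energy. Our decoder follows the saddle-point approach to random coding [17], [18].

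Section II states the model, Section III contains the results, Section IV discusses extensions, and Section V concludes. The coding theorem is proved in the Appendix.

## II. Problem Formulation and Preliminaries

The user and the jammer have finite action sets $\mathcal I$ and $\mathcal J$, each containing a null action $0$. A jammer action may be a reaction rule, such as "listen on these channels and jam whatever appears." The action pair $(i,j)$ has three effects:

- The user gains $G_{ij}\in[0,1]$.
- The user's battery, of size $Y$, changes by $b_i\in[-1,1]$.
- The jammer's $d$ batteries, of sizes $X=(X_1,\dots,X_d)$, change by $A_{ij}\in[-1,1]^d$.

Each change is replenishment minus consumption. Vector inequalities and minima are coordinatewise, and $|\cdot|$ is the $\ell_1$ norm.

**Initialization:** The levels $y_1\in[0,Y]$ and $x_1\in[0,X]$ are arbitrary and known.

**For** $t=1,2,\dots$**:**

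1) The user draws an action $i_t$ with $y_t+b_{i_t}\ge0$.
2) Simultaneously, the jammer draws an action $j_t$ with $x_t+A_{ij_t}\ge0$ for all $i$.
3) The user gains $G_t:=G_{i_tj_t}$. With $b_t:=b_{i_t}$ and $A_t:=A_{i_tj_t}$, the levels become
$$y_{t+1}=\min\{y_t+b_t,Y\},\qquad x_{t+1}=\min\{x_t+A_t,X\}.$$

*Assumption 1:* For some $\gamma\in(0,1]$, we have $b_0\ge\gamma$ and $A_{i0}\ge\gamma\mathbf 1$ for all $i$.

Both players know the parameters and may observe all past actions. A user strategy is *blind* if it depends only on the user's own past actions and private coins. A user strategy *guarantees* $c$ if $\mathbb E\sum_{t\le T}G_t\ge cT-o(T)$ uniformly over jammers. A jammer strategy *holds the user to* $c$ if $\mathbb E\sum_{t\le T}G_t\le cT+o(T)$ uniformly over users.

We also consider a *coding version*. Here $\mathcal I$ is an input alphabet with at least two letters, and the receiver sees an output $o_t$ from a finite alphabet, drawn from $W(\cdot\mid i_t,j_t)$. The encoder and decoder share a random key that is hidden from the jammer. The jammer sees past inputs and outputs, and both sides obey the battery rules. A rate is achievable if the error probability for a uniform message tends to zero uniformly over jammers. Let $C_{\rm Sh}(X,Y)$ be the supremum of achievable rates, with logarithms to base $|\mathcal I|$.

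For mixed actions $w$ and $u$, let $b(w)$ and $A(w,u)$ be the mean increments. In the game, put $g(w,u)=w^\top Gu$. In the coding version, let $g(w,u)$ be the mutual information of the input law $w$ over the channel $\sum_ju_jW(\cdot\mid\cdot,j)$. In both cases $g$ is continuous, $[0,1]$-valued, concave in $w$ and convex in $u$.

For energy prices $p\in\mathbb R_+^d$ and $q\ge0$, define the *priced game*
$$H(p,q)=\max_w\min_u\ \big[g(w,u)-p\cdot A(w,u)+q\,b(w)\big].\tag{1}$$
It has a saddle point, and $H$ is $1$-Lipschitz in each argument. Since $b$ does not depend on $u$, the function $H$ is convex in $q$. The two null actions give
$$\gamma q-|p|\ \le\ H(p,q)\ \le\ 1+q-\gamma|p|.\tag{2}$$

Put $Q=2/\gamma^2$, $P=(1+Q)/\gamma$, $Q'=(1+dP)/\gamma$ and $\Pi=[0,P]^d$. The same estimates show the following.

- **(N1)** If $q\le Q$ and some $p_k\ge P$, the jammer's null action keeps the bracket in (1) at most $0$.
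- **(N2)** If $p\in\Pi$ and $q\ge Q'$, the user's null action keeps it at least $1$.

For $\theta\in\mathbb R_+^d$, let $\mathcal K_\theta$ be the set of concave functions on $\mathbb R^d_+$ that are nondecreasing and $\theta_k$-Lipschitz in coordinate $k$, for every $k$. Let $\mathcal F_\theta$ be the set of nonnegative functions $f=\Psi_1-\Psi_0$ with $\Psi_0,\Psi_1\in\mathcal K_\theta$. Our capacity formula is
$$\boxed{\,C(\theta)=\inf_{f\in\mathcal F_\theta}\ \sup_{p\ge0}\ H\big(p,f(p)\big).\,}\tag{3}$$

*Lemma 1:*

1) Let $c\in[0,1]$, and let $\Gamma\subseteq\Pi$ come within distance $\epsilon$ of every point of $\Pi$. Let $f$ be a difference of two functions in $\mathcal K_\theta$, with $f\ge0$ and $H(p,f(p))\le c$ on $\Gamma$. Then $\tilde f=\min\{\max\{f,0\},Q\}$ belongs to $\mathcal F_\theta$, and
$$\sup_{p\ge0}H(p,\tilde f(p))\le c+(1+|\theta|)\epsilon.$$
2) $C$ is convex, nonincreasing and $[0,1]$-valued. The infimum in (3) is attained by some $f\le Q$.

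*Proof:* The class $\mathcal K_\theta$ is closed under minima and under adding constants. Hence $\tilde f\in\mathcal F_\theta$, by applying in turn the identities
$$\max\{f,0\}=\Psi_1-\min\{\Psi_0,\Psi_1\},\qquad \min\{f,Q\}=\min\{\Psi_1,\Psi_0+Q\}-\Psi_0.$$

Suppose $p\in\Gamma$ and $f(p)>Q$. The left side of (2) gives $|p|\ge\gamma Q-1\ge1/\gamma$. The right side then gives $H(p,0)\le0$, so $H(p,Q)\le c$ by convexity. Thus $H(p,\tilde f(p))\le c$ on $\Gamma$. This function of $p$ is $(1+|\theta|)$-Lipschitz, which proves the bound on $\Pi$. Outside $\Pi$ it follows from (N1).

For part 2, monotonicity is clear, and convexity follows by mixing functions $f$. The range follows from $H(0,q)\ge0$ and $H(p,0)\le1$. For attainment, clip a minimizing sequence by part 1, normalize $\Psi_0(0)=0$, and apply the Arzelà–Ascoli theorem. ∎

## III. Optimality Results: General Gains and Reactive Jammers

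Put $\theta=X/Y$ and $B=\min\{Y,X_1,\dots,X_d\}$, and assume $B\ge16$. The letter $K$ denotes constants that depend only on $\gamma$, $d$ and an upper bound on $|\theta|$.

*Theorem 1:* Under Assumption 1, the following hold in the game.

1) A blind user strategy guarantees $C(\theta)-K/\sqrt B$.
2) A jammer strategy that depends only on the current battery levels holds every user, blind or not, to $C(\theta)+K/\sqrt B$.

*Theorem 2:* Under Assumption 1, in the coding version,
$$C(\theta)-KB^{-1/2}\ \le\ C_{\rm Sh}(X,Y)\ \le\ C(\theta)+KB^{-1/4}\ln B.$$
The lower bound needs no feedback. The upper bound holds even if the encoder sees all past outputs and jammer actions.

Each player will maintain prices $(p_t,q_t)$ and play optimally in the corresponding priced game. The true gain differs from the priced gain by
$$e_t:=p_t\cdot A_t-q_tb_t.$$
The jammer therefore needs prices that keep $\sum_te_t$ small, and the user needs prices that keep it large. Below, $m=\sqrt B$, and $O(1)$ denotes terms bounded independently of $T$ and of the play.

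### A. Prices for the jammer

*Lemma 2:* There are a function $f\in\mathcal F_\theta$ with $f\le Q$ and a rule $p_t=p(x_t,y_t)\in\Pi$, $q_t=f(p_t)$, with the following properties along every play.

1) $H(p,f(p))\le C(\theta)+1/m$ for all $p$.
2) If $x_{t,k}\le m/2$, then $p_{t,k}=P$.
3) $|p_{t+1}-p_t|\le K/m$ and $\sum_{t\le T}e_t\le KT/m+O(1)$.

*Proof:* Take an optimal pair $\Psi_0,\Psi_1$ from Lemma 1, multiply both by $1-1/m$, and let $f$ be their difference. Part 1 follows from convexity in $q$ and $H(p,0)\le1$.

For $x\in\mathbb R^d$ and $y\in[0,Y]$, define
$$\Phi_{x,y}(p)=(Y-y)\Psi_0(p)+y\Psi_1(p)+\sum_k\Big(mp_k-\frac{m}{4P}p_k^2\Big)-p\cdot x.$$
Let $p(x,y)$ be its unique maximizer on $\Pi$, and let $h(x,y)$ be the maximum. With $a=m/(4Pd)$, strong concavity gives
$$\Phi_{x,y}(p)\le h(x,y)-a\,|p-p(x,y)|^2\qquad(p\in\Pi).\tag{4}$$

In coordinate $k$, the first two terms of $\Phi_{x,y}$ together have slope in $[0,X_k-m]$, because $X_k/m\ge m$. The sum has slope in $[m/2,m]$. So if $x_k\le m/2$, then $\Phi_{x,y}$ is nondecreasing in $p_k$, which proves part 2.

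If $x_k\ge X_k$, then $\Phi_{x,y}$ is nonincreasing in $p_k$, and the maximizer has $p_k=0$. Overflow of the jammer's batteries therefore changes neither the maximizer nor the maximum. It follows that $p_{t+1}$ maximizes
$$\Phi_{x_t+A_t,\,y_{t+1}}=\Phi_{x_t,y_t}+\delta,\qquad \delta(p):=(y_{t+1}-y_t)f(p)-p\cdot A_t.$$

The function $\delta$ is $L$-Lipschitz with $L=1+|\theta|$. Write $h_t=h(x_t,y_t)$ and $\Delta=|p_{t+1}-p_t|$. By (4),
$$h_t+\delta(p_t)\ \le\ h_{t+1}\ \le\ h_t+\delta(p_t)+L\Delta-a\Delta^2.$$
Hence $\Delta\le L/a$ and $h_{t+1}-h_t\le\delta(p_t)+L^2/a$. Finally, $\delta(p_t)\le-e_t$, since $y_{t+1}-y_t\le b_t$ and $q_t\ge0$. Summing over $t$ proves part 3, as $h$ is bounded on the state space. ∎

### B. Prices for the user

Let
$$C_\infty=\max_{p\ge0}\min_{q\ge0}H(p,q).$$
By (2), the maximum is attained in $\Pi$, and $0\le C_\infty\le C(\theta)$. For a level $c\in[C_\infty,1]$, convexity in $q$ gives a nonempty interval
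$$\{q\ge0:H(p,q)\le c\}=[\underline q(p),\bar q(p)].$$
We call this family of intervals the *tube*. Informally, a user who aims at rate $c$ can buy energy at price $\bar q(p)$ by resting, and can sell it at price $\underline q(p)$ by bursting.

A *price walk at level $c$* is a finite Markov chain that alternates between *rest* states and *burst* states. Each state $s$ carries a price $p_s\in\Pi$ and a real number $v_s$. We put $z_s=\bar q(p_s)$ at rest states and $z_s=\underline q(p_s)$ at burst states. The successor $s'$ of each state $s$ must satisfy
$$\mathbb E\big[v_{s'}+\eta z_{s'}-\xi\cdot p_{s'}\big]\ \ge\ v_s+\eta z_s-\xi\cdot p_s\qquad\text{for all }\xi\in[0,\theta],\tag{5}$$
where $\eta=1$ if $s$ is a rest state and $\eta=0$ otherwise.

Here $\eta$ and $\xi$ stand for the levels of the user and the jammer at the end of a phase, in units of $Y$. Since (5) holds for every $\xi$, the user will not need to know the jammer's level.

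*Lemma 3:* If $C_\infty\le c<C(\theta)$, then a price walk at level $c$ exists.

*Proof:* Choose a finite $\epsilon$-net $\Gamma$ of $\Pi$ with $c+(1+|\theta|)\epsilon<C(\theta)$. For $\psi:\Gamma\to\mathbb R$ and $p\ge0$, put
$$(\mathcal E\psi)(p)=\min_{\xi\in[0,\theta]}\ \max_{p'\in\Gamma}\ \big[\psi(p')+\xi\cdot(p-p')\big].$$
Then $\mathcal E\psi\in\mathcal K_\theta$, we have $\mathcal E\psi\ge\psi$ on $\Gamma$, and $\mathcal E$ is continuous in the supremum norm. By the minimax theorem, for each $p$ there is a random $p'\in\Gamma$ with
$$\mathbb E\big[\psi(p')-\xi\cdot p'\big]\ge(\mathcal E\psi)(p)-\xi\cdot p\qquad\text{for all }\xi\in[0,\theta].\tag{6}$$

Send $\psi$ to $\mathcal E(\mathcal E(\psi+\underline q)-\bar q)$, subtract the value at $p=0$, and restrict to $\Gamma$. This maps the cube $[0,P|\theta|]^\Gamma$ continuously into itself. A Brouwer fixed point yields $\Psi_0,\Psi_1\in\mathcal K_\theta$ and $\lambda\in\mathbb R$ with
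$$\Psi_1=\mathcal E(\Psi_0+\underline q),\qquad \Psi_0+\lambda=\mathcal E(\Psi_1-\bar q).\tag{7}$$
If $\lambda\le0$, then $\underline q\le\Psi_1-\Psi_0\le\bar q$ on $\Gamma$, and Lemma 1 contradicts the choice of $\epsilon$. So $\lambda>0$.

Create one rest state and one burst state for each $p\in\Gamma$. Set $v=\Psi_1-\bar q$ at rest states and $v=\Psi_0$ at burst states. Leave a rest state according to (6) with $\psi=\Psi_0+\underline q$. Leave a burst state according to (6) with $\psi=\Psi_1-\bar q$. Then (7) gives (5). ∎

*Lemma 4:* Let $0\le c<C(\theta)$. From its own actions and private coins, the user can maintain a ledger $\ell_t\in[0,y_t]$ and prices $p_t\in\Pi$, $q_t\in[0,Q']$ with the following properties, provided it plays the null action whenever $\ell_t<1$.

1) $H(p_t,q_t)\ge c$.
2) If $\ell_t<1$, then $q_t=Q'$.
3) Against any jammer, $\sum_{t\le T}e_t\ge Z_T-KT/m-O(1)$, where $Z$ is a mean-zero martingale with increments $O(1)$.

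*Proof:* First let $c\ge C_\infty$, and take a walk from Lemma 3. By (N2), all $z_s\le Q'$. Let $\chi$ equal $1$ on $(-\infty,1]$, equal $0$ on $[1+m,\infty)$, and be linear in between. Define
$$q_s(\ell)=\begin{cases}z_s+(Q'-z_s)\chi(\ell),& s\text{ a rest state},\\ z_s\,(1-\chi(Y-\ell)),& s\text{ a burst state}.\end{cases}$$

Start in a rest state with $\ell=0$. Before each round, apply the following rules in order.

- If $s$ is a rest state and $\ell>Y-1$, take a step of the walk.
- If $s$ is a burst state and $z_s=0$, reset $\ell$ to $0$.
- If $s$ is a burst state and $\ell<1$, take a step of the walk.

Then put $\ell_t=\ell$, $p_t=p_s$ and $q_t=q_s(\ell)$. After the round, replace $\ell$ by $\min\{\ell+b_t,Y\}$. The ledger never exceeds the true battery level.

Every round is played in one of two situations. Either $s$ is a rest state, $\ell\le Y-1$ and $q_t\ge\bar q(p_t)$. Or $s$ is a burst state, $\ell\ge1$, $\underline q(p_t)>0$ and $q_t\le\underline q(p_t)$. Parts 1 and 2 follow.

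For part 3, consider the bounded potential
$$U=Yv_s+\int_0^\ell q_s(r)\,dr-p_s\cdot x.$$

*Change during a round.* The ledger can overflow only in a burst state, where $q_s$ vanishes on $[Y-1,\infty)$. So overflow does not affect the integral. The function $q_s$ is $(Q'/m)$-Lipschitz, and $x_{t+1}-x_t\le A_t$. Hence $U$ changes by at least $-e_t-Q'/(2m)$.

*Change at a reset.* Here $q_s\equiv0$, so $U$ is unchanged.

*Change at a step of the walk.* Here $|\ell-\eta Y|\le1$, with $\eta$ as in (5). For both the old and the new state, $U$ is therefore within $Q'(m+2)$ of $Y(v+\eta z-\xi\cdot p)$, where $\xi=x/Y\in[0,\theta]$. The step uses fresh coins. By (5), the conditional mean of the change in $U$ is at least $-2Q'(m+2)$.

Each completed rest phase lasts at least $Y-2$ rounds, so there are at most $2T/(Y-2)$ steps in $T$ rounds. Let $Z_T$ be the sum of the centered changes of $U$ at these steps. Adding all changes gives
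$$\sum_{t\le T}e_t\ \ge\ Z_T-T\Big(\frac{Q'}{2m}+\frac{4Q'(m+2)}{Y-2}\Big)-O(1).$$
Since $Y\ge m^2$, this is part 3.

If $c<C_\infty$, choose $p\in\Pi$ with $H(p,q)>c$ for all $q\ge0$. Use a single rest state with this price and $z_s=v_s=0$, and never take a step. Now $q_s$ vanishes on $[1+m,\infty)$, so overflow is again harmless, and the estimate for a round applies. ∎

*Proof of Theorem 1:* For part 1, put $c=C(\theta)-1/m$. We may assume $c\ge0$. The user runs Lemma 4. It plays the null action if $\ell_t<1$, and otherwise an optimal mixed action of the priced game at $(p_t,q_t)$. This strategy is feasible and blind. By Lemma 4 and (N2), the conditional mean of $G_t-e_t$ is at least $c$. Summing and using part 3 of that lemma proves the claim.

For part 2, the jammer runs Lemma 2. It plays the null action if some $p_{t,k}=P$. Otherwise all its levels exceed $m/2\ge1$, and it plays an optimal mixed action of the priced game. By Lemma 2 and (N1), the conditional mean of $G_t-e_t$ is at most $C(\theta)+1/m$. Summing and using part 3 of that lemma completes the proof. ∎

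### C. Explicit characterization for one jammer battery

Let $d=1$ and $c\in[C_\infty,1]$. Take a finite set of prices, and label each one rest or burst. For each pair of consecutive prices with different labels, call the burst price $p^+$ and the rest price $p^-$. Define
$$\Theta(c)=\sup\ \sum_{\text{such pairs}}\frac{\underline q(p^+)-\bar q(p^-)}{|p^+-p^-|},\tag{8}$$
where the supremum is over all labelled finite sets.

On a grid $0=p_0<\dots<p_N=P$, a *taut string* is a minimizer of
$$\sum_{k=1}^N\frac{(f(p_k)-f(p_{k-1}))^2}{p_k-p_{k-1}}\qquad\text{subject to }\ \underline q(p_k)\le f(p_k)\le\bar q(p_k)\ \text{ for all }k.$$
We extend it linearly between grid points and by constants outside $[0,P]$.

*Theorem 3:* Let $d=1$ and $c\in[C_\infty,1]$.

1) $C(\theta)\le c$ if and only if $\theta\ge\Theta(c)$.
2) If $c<C(\theta)$, then on every sufficiently fine grid the following is a price walk at level $c$. The burst states are the concave bends of the taut string, and the rest states are its convex bends. From a bend, move to the nearest bend of the other kind on the left or on the right, with probabilities that preserve the mean price. If such bends exist on one side only, move to the nearest one.

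*Proof:* Suppose $C(\theta)\le c$. By Lemma 1, some $f=\Psi_1-\Psi_0\in\mathcal F_\theta$ lies in the tube. Each term of (8) is then at most plus or minus a chord slope of $f$, and the signs alternate from left to right. The corresponding chord slopes of $\Psi_0$ form a nonincreasing sequence in $[0,\theta]$, and so do those of $\Psi_1$. An alternating sum of such a sequence, starting with a plus sign, lies in $[0,\theta]$. The two sums thus differ by at most $\theta$, and $\Theta(c)\le\theta$.

Now take a taut string $f$. Let $\mu_k$ be its left slope minus its right slope at $p_k$. The derivative of the objective with respect to $f(p_k)$ is $2\mu_k$. Therefore
$$\mu_k>0\ \Rightarrow\ f(p_k)=\underline q(p_k),\qquad \mu_k<0\ \Rightarrow\ f(p_k)=\bar q(p_k).$$
Since $\sum_k\mu_k=0$, we may put $S=\sum_k\mu_k^+=\sum_k\mu_k^-$. Then $f=\Psi_1-\Psi_0$, where
$$\Psi_1(p)=f(0)+\sum_k\mu_k^+\min\{p,p_k\},\qquad \Psi_0(p)=\sum_k\mu_k^-\min\{p,p_k\}\tag{9}$$
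both belong to $\mathcal K_S$.

Label the bends as in part 2. Over a maximal run of concave bends, the sum of the $\mu_k$ is the entering slope minus the leaving slope. These are exactly the terms of (8) adjacent to that run. A missing neighbor corresponds to slope zero. Hence $S\le\Theta(c)$. If $\Theta(c)\le\theta$, then Lemma 1, applied on finer and finer grids, gives $C(\theta)\le c$. This proves part 1.

If $c<C(\theta)$, Lemma 1 forces $S>\theta$ on all fine grids. Put $v_s=\Psi_0(p_s)$, and note that $z_s=f(p_s)$. Condition (5) then says that the step does not decrease the mean of $\Psi_\eta(p)-\xi p$. This function is affine between consecutive bends of the target kind. Its slope is $S-\xi\ge0$ to the left of all of them, and $-\xi\le0$ to the right. So (5) holds in every case. ∎

The number $2S$ is the total variation of the slope of the string. The battery that the jammer needs is thus set by the total bending of the string.

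*Example 1 (reactive jamming of $n$ channels).* The user harvests $\alpha\in(0,1)$ per round and may send a packet on one channel at unit cost. The jammer harvests $\beta\in(0,1)$ per round and may monitor $\delta n$ channels. It destroys a packet on a monitored channel, paying one unit only when this happens. Each surviving packet gains $1$. Uniform choices of channels give
$$H(p,q)=\alpha q-\beta p+\big(1-\delta+\delta\min\{p,1\}-q\big)^+.$$

This function is jointly convex for $p\le1$ and decreasing in $p$ beyond $1$. So we may take $f$ affine on $[0,1]$ and constant afterwards. A level $c\ge0$ is then feasible exactly when the tube is nonempty at $p=0$ and $p=1$, and
$$\underline q(1)-\bar q(0)=\frac{(1-\beta-c)^+}{1-\alpha}-\frac c\alpha\le\theta.$$
Solving these three conditions gives
$$C(\theta)=\max\big\{\alpha(1-\delta),\ \ \alpha-\beta,\ \ \alpha(1-\beta)-\alpha(1-\alpha)\theta\big\}.$$

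One might expect a periodic cycle of rests and bursts to suffice in general. The next result bounds what such cycles achieve when both batteries are accounted for in the mean. Only the steepest slope of $f$ matters in this bound.

*Proposition 1:* Let $d=1$ and $g(w,u)=w^\top Gu$. Let $f\ge0$ be $\theta$-Lipschitz, with $H(p,f(p))\le c$ for all $p$. Suppose the user announces a cyclic list of mixed actions $w_l$, durations $t_l>0$ and levels $y_l\in[0,Y]$ with $y_{l+1}\le y_l+t_lb(w_l)$. Then there are replies $u_l$ and levels $x_l\in[0,X]$ with $x_{l+1}\le x_l+t_lA(w_l,u_l)$ for which the average gain is at most $c$.

*Proof:* Put $\phi_p(w)=\min_u[g(w,u)-pA(w,u)]$. By linear programming duality, the least total gain over a cycle is
$$\max_{p_l\ge0}\ \Big[\sum_lt_l\phi_{p_l}(w_l)-\frac X2\sum_l|p_l-p_{l-1}|\Big].$$
We have $t_l\phi_{p_l}(w_l)\le ct_l-f(p_l)(y_{l+1}-y_l)$. Summing by parts around the cycle bounds the first sum by
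$$c\sum_lt_l+\frac Y2\sum_l|f(p_l)-f(p_{l-1})|.$$
Since $f$ is $\theta$-Lipschitz and $Y\theta=X$, the claim follows. ∎

*Example 2 (a random walk beats every cycle).* The user has modes $k=0,\dots,n$, with $b_k=(-1)^k$. Put $r_k=k\bmod2$. The jammer chooses a set of modes to jam, the empty set being its null action. A jammed mode gives gain $r_k-k$ and $A=-1$. An unjammed mode gives gain $r_k+k$ and $A=1$. The gains can be rescaled affinely into $[0,1]$, and formula (3) commutes with this rescaling. We have
$$H(p,q)=\max_k\big[r_k-|p-k|+(-1)^kq\big].$$

Let $0\le c\le1/2$. The tube forces $f(k)\le c$ for even $k$ and $f(k)\ge1-c$ for odd $k$, so $\Theta(c)\ge n(1-2c)$. The zigzag through these points is $1$-Lipschitz and hence lies in the tube. By (9), it belongs to $\mathcal F_{n(1-2c)}$. Since also $H(0,q)\ge0$,
$$C(\theta)=\tfrac12\,(1-\theta/n)^+.$$

The price walk is the reflected simple random walk on the modes. By Proposition 1, the ratio $\theta=1$ already holds every periodic schedule to zero in the mean-flow model. Against the random walk, the jammer needs $\theta=n$.

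### D. Asymptotics in the battery ratio

Return to general $d$. Let
$$F(w)=\min\{g(w,u):A(w,u)\ge0\}$$
be the gain of $w$ against a jammer with an average-power constraint. Let $\operatorname{cav}F$ be its least concave majorant.

*Corollary 1:* We have
$$C(0)=\max_{b(w)\ge0}\operatorname{cav}F(w),\qquad \lim_{\min_k\theta_k\to\infty}C(\theta)=C_\infty=\max_{b(w)\ge0}F(w).$$
Hence the battery ratio is irrelevant exactly when these two maxima agree.

*Proof:* The null actions provide Slater points, so Lagrange duality gives
$$F(w)=\sup_{p\ge0}\min_u[g(w,u)-p\cdot A(w,u)].$$
The class $\mathcal F_0$ consists of constants. Thus $C(0)=\min_q\max_w[F(w)+qb(w)]$, and duality in $q$ gives the first formula. Applying duality first in $q$ and then in $p$ gives the formula for $C_\infty$.

Let $C_\infty<c\le1$. Near each point of $\Pi$, some constant $q$ satisfies $H(p,q)<c$. Since $H$ is convex in $q$, a smooth partition of unity combines these constants into a smooth $f$ that lies in the tube on $\Pi$. For a suitable increasing concave quadratic $\Psi_0$ on $\Pi$, the function $\Psi_1=f+\Psi_0$ is also increasing and concave. Extend both by $\Psi(p)=\Psi(\min\{p,P\mathbf 1\})$. Lemma 1 now gives $C(\theta)\le c$ for all large $\theta$. ∎

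If $A_{ij}$ does not depend on $i$, then $F$ is concave and $C$ is constant. We recover the average-power max-min value, which in the coding version is the formula of [5].

For a reactive jammer, that principle fails for Shannon capacity as well. Take on-off keying in which sending a pulse costs the user one unit and cancelling it costs the jammer one unit. Let the harvest rates satisfy $0<\alpha\le\beta<1$. Then $F$ vanishes for pulse probabilities up to $\beta$ and is positive on $(\beta,1)$. So $C_\infty=0<C(0)$.

## IV. Extension and Open Problems

### A. Exchanging the roles

Suppose instead that the jammer has one battery driven by its own actions, while the user's batteries depend on both actions. This describes a user that harvests energy from the jamming signal, or pays extra for collisions. Theorem 1, applied to the payoff $1-G$ with the roles exchanged, solves this game under the corresponding form of Assumption 1.

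An asymptotically worst jammer is then blind. It plays i.i.d. within each phase, except near the ends of its battery, and a random walk selects the phases. This is the counterpart of the i.i.d. adversary of [1].

### B. Remaining cases

Our proofs use the convexity of $H$ in $q$. It can fail when each player's energy depends on the other's action, and we do not determine the capacity in that case. We also leave open a user with several batteries, a jammer that cannot see past inputs, and coding without a shared key. The error terms in Theorems 1 and 2 are not claimed to be sharp.

## V. Concluding Remark

Against a reactive jammer, the ratio of the battery sizes can affect capacity however large the batteries are. Formula (3) gives this dependence for all gain matrices and all finite channels in our model. The user can attain it without watching the jammer, by letting a random walk decide how it rests and bursts.

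## Appendix

*Proof of Theorem 2:* Lemmas 1–4 hold for both choices of $g$.

**Achievability.** Put $c=C(\theta)-1/m$, which we may assume is nonnegative, and fix $\epsilon\in(0,1)$. For each of the $\lceil|\mathcal I|^{RT}\rceil$ messages, the key contains an independent length-$T$ run of the blind strategy from Theorem 1, now built from mutual information. The actions of a run form a feasible codeword. The run also records its prices and its mixed actions $w_t$.

We attach a decoding rule $V_t(i\mid o)$ to each round of each run. If the ledger forces the null action, let $V_t(0\mid o)=1$. Otherwise, recall that
$$g(w_t,u)=\max_V\ \mathbb E\log\frac{V(i\mid o)}{w_t(i)},$$
where $i\sim w_t$, $j\sim u$, $o\sim W(\cdot\mid i,j)$, and $V$ ranges over conditional laws of $i$ given $o$.

Restrict $V$ to the form $(1-\epsilon)V'+\epsilon w_t$. This lowers the maximum by at most $-\log(1-\epsilon)$. On this compact convex set the expectation is continuous and concave in $V$, and it is linear in $u$. The minimax theorem therefore gives a single $V_t$ such that, for every $j$,
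$$\mathbb E\Big[\log\frac{V_t(i\mid o)}{w_t(i)}-p_t\cdot A_{ij}+q_tb_i\Big]\ \ge\ c+\log(1-\epsilon).\tag{10}$$
By (N2), this also holds in the forced rounds.

The decoder gives each run the score $\sum_t\log[V_t(i_t\mid o_t)/w_t(i_t)]$ and chooses a run with the highest score.

Consider the transmitted run. The jammer does not know the key, so we may regard this run as generated round by round. Then Lemma 4 and (10) apply. Each term of the score lies between $\log\epsilon$ and $\log(1/w_t(i_t))$, so its conditional second moment is uniformly bounded. By Chebyshev's inequality for martingales, the score exceeds
$$\tau=T\big(c+\log(1-\epsilon)-K/m-\epsilon\big)$$
with probability tending to one, uniformly over jammers.

Any other run is independent of the outputs. Conditionally on the outputs, it satisfies $\mathbb E\prod_tV_t(i_t\mid o_t)/w_t(i_t)\le1$. Its score therefore reaches $\tau$ with probability at most $|\mathcal I|^{-\tau}$. By the union bound, every $R<\tau/T$ is achievable. Letting $\epsilon\to0$ proves the lower bound.

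**Converse.** Put $N=\lfloor\sqrt m\rfloor\le m/2$, and divide time into blocks of $N$ rounds. The jammer computes the prices of Lemma 2. At the start of each block, it rounds every coordinate of $p_t$ up to a multiple of $P/N$, obtaining $\hat p$.

If some $\hat p_k=P$, the jammer plays the null action throughout the block. Otherwise all its levels exceed $m/2\ge N$. It then plays i.i.d. throughout the block from an optimal mixed action at the prices $(\hat p,f(\hat p))$. In both cases its play is feasible, and its mixed action $u_t$ is a function of $\hat p$.

Reveal $\hat p$ to the decoder at the start of each block. Let $\mathcal G_t$ consist of the key, the earlier outputs, and the prices revealed so far. Let $w_t$ be the conditional law of $i_t$ given $\mathcal G_t$. Given $\mathcal G_t$ and $i_t$, the output $o_t$ is independent of the message $M$, and its law is the channel averaged over $u_t$. Hence
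$$I(M;o_t\mid\mathcal G_t)\ \le\ \mathbb E\,g(w_t,u_t)\ \le\ C(\theta)+\frac1m+\mathbb E\big[\hat p\cdot A_t-f(\hat p)b_t\big],$$
by Lemma 2 and (N1).

Within a block, $|\hat p-p_t|\le K(1/N+N/m)\le K/N$. So the last bracket differs from $e_t$ by at most $K/N$. Each revealed price takes at most $(N+1)^d$ values. The chain rule and part 3 of Lemma 2 now give
$$I(M;o_1,\dots,o_T\mid\text{key})\ \le\ T\Big(C(\theta)+\frac KN+\frac{d\log(N+1)}N\Big)+O(1).$$
Since $N$ is of order $B^{1/4}$, Fano's inequality yields the upper bound. The argument allows $i_t$ to depend on the entire past. ∎
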